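# Growing Distribution Trees One Link at a Time: Greedy Growth Is Throughput-Optimal for Broadcast, Power-Law Random Growth Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content can be distributed by choosing a multicast tree on every time slot according to the sizes of virtual link queues. The usual guarantees rest on the total cost of that tree, which is either nearly minimized or compared with the cost of the previous tree. We ask what is achieved by growing the tree from the source one link at a time, without ever computing a cost. We consider wired directed networks with bounded arrivals and hop-count priority.

If the link with the shortest virtual queue is always added, any number of broadcast sessions is stabilized throughout the interior of the throughput region, although the tree can cost almost $|V|-1$ times the minimum. Suppose instead that links are added with probability proportional to $1/f(q_e)$, where $f$ is nondecreasing with index of variation $\alpha\in(0,\infty]$. Then the same conclusion holds on every network if and only if $\alpha=\infty$. For each finite $\alpha$, we give a five-node network with one strictly feasible session whose backlog grows linearly with positive probability, under every queueing discipline.

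For multicast with out-of-session nodes, the positive results cover the rates strictly inside the broadcast region of any subnetwork containing the sources and receivers. The algorithms need not know that subnetwork.

## I. Introduction

A large file can reach its receivers faster when different chunks travel along different trees. Zheng, Cho and Xia [1] studied how to choose those trees when chunks arrive over time. Each link keeps a virtual queue, whose size serves as the link's cost. Their first scheme selects a tree costing at most $\gamma$ times the minimum and stabilizes a $1/\gamma$ fraction of the throughput region. Their second scheme picks a random tree and keeps it if it is no more expensive than the previous one.

Two features of their experiments motivate this paper. A suboptimal tree heuristic achieved almost the full throughput. Also, their random trees were built outward from the source, with links admitted in inverse proportion to their virtual queues. Such a sampler already steers traffic away from congestion. *Is growing the tree in this way enough, with no minimization and no comparison?*

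Tree costs suggest that it is not. Consider Prim's rule, which always adds the cheapest link leaving the current tree. Let the source have a link of cost $1+\zeta$ to a node $u$ and links of cost $1$ to the other $|V|-2$ nodes, which $u$ reaches at no cost. The rule pays $|V|-1+\zeta$, while the best spanning tree costs $1+\zeta$. The approximation argument therefore certifies only a $1/(|V|-1)$ fraction of the region.

We show that this loss does not occur for broadcast, and we determine how steep a random rule must be to avoid any loss. The positive results assume bounded arrivals and hop-count priority.

* **Greedy growth is throughput-optimal for broadcast**, with any number of sources. With constant arrivals, its queues are bounded even on the boundary of the region (Theorem 2 and Corollary 4). With random arrivals and a small service margin, they have exponential tails in the interior (Theorem 6).
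* **Random growth with a rapidly varying bias**, such as $f(x)=e^x$, has the same guarantee in the interior (Theorem 6). Its trees are ordinary shortest-path trees for random link lengths.
* **Every power-law bias fails**, including inverse proportionality. The counterexample has five nodes and one broadcast session, with a rate close to capacity (Theorem 8).

The positive results also hold in the presence of out-of-session nodes, on a region defined in Section II. They come from counting how often a growing tree enters a cut. The negative result comes from an oscillation in which two halves of the network pass an ever larger backlog to each other.

Section II gives the model. Sections III and IV treat greedy and randomized growth, and Section V presents the unstable network. Sections VI and VII discuss related work and open questions. The longer proofs are in the Appendix.

## II. Problem Description

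Time is slotted. The network is a directed graph $G=(V,E)$ with link capacities $c_e>0$. Each source $s\in S\subseteq V$ has a set $V_s$ of receivers, all reachable from $s$. Its session is a *broadcast* session if $V_s=V\setminus\{s\}$. Data are divisible, and all queues start empty.

On slot $k$, source $s$ selects a tree $T_s(k)$, rooted at $s$ and covering $V_s$, and releases its arrivals $A_s(k)$ onto it. Link $e$ sends up to $c_e$ units of its real backlog $Q_e(k)$. At the end of the slot, data just released or sent are copied to the next links of their tree.

**AS 1.** The arrivals satisfy $0\le A_s(k)\le A_{\max}$. Given the past and the trees of slot $k$, the mean of $A_s(k)$ is $\lambda_s>0$.

**AS 2.** Every link is work-conserving and serves data in increasing order of hop count from the source.

As in [1], each link keeps a virtual queue:
$$
q_e(k+1)=\big[q_e(k)+X_e(k)-c_e+\epsilon\big]_+,\qquad X_e(k)=\sum_{s:\,e\in T_s(k)}A_s(k). \tag{1}
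$$
We call $\epsilon\ge0$ the *margin*, and we write $\Phi(k)=\max_e q_e(k)$.

**Definition 1.** The network is *stable* if, for every link $e$,
$$\lim_{M\to\infty}\limsup_{N\to\infty}\frac1N\sum_{k=1}^N P\{Q_e(k)>M\}=0.$$
A process $Y(k)$ has *exponential tails* if $\sup_kP\{Y(k)>M\}\le C_1e^{-\theta M}$ for all $M\ge0$ and some $C_1,\theta>0$.

### A. Throughput Region

The throughput region $\Lambda$ consists of the rate vectors that can be split over trees without exceeding any capacity. A vector is *strictly inside* $\Lambda$ if some split leaves spare capacity on every link.

Fix any node set $W$ containing all sources and receivers. A *cut set* is a nonempty $U\subseteq W$ that omits at least one source. Let $\mathrm{In}(U)$ be the set of links from $W\setminus U$ to $U$. Writing $\lambda(\cdot)$ and $c(\cdot)$ for sums over sets, define
$$
\Lambda_W=\{\lambda\ge 0:\ \lambda(S\setminus U)\le c(\mathrm{In}(U))\text{ for every cut set }U\}. \tag{2}
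$$
A vector is *strictly inside* $\Lambda_W$ if all these inequalities are strict. By Edmonds' theorem [5], $\Lambda_W$ is the broadcast region of the subnetwork induced by $W$. Our proofs do not use that fact.

The algorithms do not depend on $W$, so their guarantees hold for all choices of $W$ at once. Three cases are of particular interest.

* If all sessions are broadcast sessions, every tree rooted outside $U$ enters $U$. Hence $\Lambda\subseteq\Lambda_V$, and a vector strictly inside $\Lambda$ is strictly inside $\Lambda_V$.
* The same holds for a single multicast session if no out-of-session node has a smaller max-flow from the source than the worst receiver has.
* For a single session, $W=V_s\cup\{s\}$ gives the rates achievable without out-of-session nodes. Making such nodes available therefore never reduces the guarantee.

### B. The Class of Algorithms: Tree Growth

A *growth* for source $s$ starts from $R=\{s\}$. While $R$ misses a receiver, it adds a link from the set $\partial R$ of links leaving $R$, and puts that link's head into $R$. Finally, it removes the branches containing no receiver.

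*Greedy growth* adds a link of $\partial R$ with the smallest $q_e(k)$, breaking ties arbitrarily.

*Random growth with bias $f$* adds $e\in\partial R$ with probability proportional to $1/f(q_e(k))$. Here $f:[0,\infty)\to(0,\infty)$ is nondecreasing. We say that $f$ has *index* $\alpha\in(0,\infty]$ if
$$\lim_{x\to\infty}f(\zeta x)/f(x)=\zeta^\alpha\quad\text{for every }\zeta>1.$$
Thus $(1+x)^\alpha$ has index $\alpha$, while $e^x$ and $e^{\log^2(1+x)}$ have index $\infty$. The choice $f(x)=1+x$ is a version of the sampler in [1] with no prescribed scanning order.

Random growth has a standard equivalent description. Give the links independent exponential lengths with means $f(q_e(k))$, and take the shortest paths from $s$ to its receivers. By memorylessness, Dijkstra's algorithm adds links with exactly the probabilities above.

## III. Greedy Tree Growth

### A. Re-entering a Cut

A growth *re-enters* a cut set $U$ if it adds a link of $\mathrm{In}(U)$ when $R$ already meets $U$. Without a re-entry, the tree has at most one link in $\mathrm{In}(U)$, and it has none if its source lies in $U$.

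**Lemma 1.** *Consider a step of any growth, with current node set $R$.*

*(a) $W\setminus R$ is a cut set, and $\mathrm{In}(W\setminus R)\subseteq\partial R$.*

*(b) If the step re-enters $U$, then $U\setminus R$ is a cut set strictly contained in $U$, and $\mathrm{In}(U\setminus R)\subseteq \mathrm{In}(U)\cup\partial R$.*

*Proof.* Both sets omit the source. The first contains a receiver, and the links of $\mathrm{In}(W\setminus R)$ start in $R$. The second contains the head of the added link, and it is smaller than $U$ because $R$ meets $U$. A link of $\mathrm{In}(U\setminus R)$ starts either in $W\setminus U$ or in $U\cap R$. ∎

### B. Stability Analysis

#### 1) Stability of the Virtual Queues

**Theorem 2.** *Let $A_s(k)=\lambda_s$ for all $s$ and $k$, where $\lambda\in\Lambda_W$, and let $\epsilon=0$. Under greedy growth,*
$$\Phi(k)\le\lambda(S)\sum_{r=1}^{|W|-1}|E|^r\qquad\text{for all }k.$$

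*Proof.* Put $\rho=\lambda(S)$, which bounds the increase of any queue in one slot. Fix a horizon $N$, and suppose $M=\max_{k\le N}\Phi(k)>0$. For a cut set $U$, the set $\mathrm{In}(U)$ is nonempty by (2). Define
$$\Delta(U)=\min_{k\le N}\sum_{e\in \mathrm{In}(U)}\big(M-q_e(k)\big).$$

Suppose a queue first reaches $M$ at time $k+1$, on link $e$. Then $e$ was added to a tree on slot $k$, and $q_e(k)\ge M-\rho$. By greediness, every link of $\partial R$ at that step had a queue at least as large. Lemma 1(a) gives a cut set $U_1$ with $\Delta(U_1)\le|E|\rho$.

Now let $U$ be a cut set with $\Delta(U)<M$, and consider the first time at which $\Delta(U)$ is attained. Every link of $\mathrm{In}(U)$ then has a queue of at least $M-\Delta(U)>0$. So this time is $k+1$ for some $k\ge0$, and the projection in (1) is inactive on these links on slot $k$. Their total queue strictly increases on that slot, so
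$$\sum_{e\in \mathrm{In}(U)}X_e(k)>c(\mathrm{In}(U))\ge\lambda(S\setminus U).$$
Some growth therefore re-enters $U$ on slot $k$.

All links of $\mathrm{In}(U)$, including the re-entering link, satisfy $q_e(k)\ge M-\Delta(U)-\rho$. By greediness, so do all links of $\partial R$ at that step. Lemma 1(b) gives a cut set $U'\subsetneq U$ with
$$\Delta(U')\le|E|\,(\Delta(U)+\rho).$$

Iterate this from $U_1$. Since $|U_1|\le|W|-1$, we reach a set $U_r$ with $r\le|W|-1$ and $\Delta(U_r)\ge M$. The recursion gives $\Delta(U_r)\le\rho(|E|+\dots+|E|^r)$. ∎

#### 2) Stability of the Real Queues

The next lemma adapts the hop-count induction of [1], [3], [16].

**Lemma 3.** *Assume AS 2. If $\Phi$ is bounded, so are the real queues. If $\epsilon>0$ and $\Phi$ has exponential tails, so do the real queues.*

*Proof.* See Appendix A. ∎

**Corollary 4.** *Under AS 2 and the hypotheses of Theorem 2, the real queues are bounded. For broadcast sessions, this covers every positive $\lambda\in\Lambda$, including the boundary.*

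**Remark.** The proof of Lemma 3 also allows a source to release less than it signals in (1). Corollary 4 thus applies to the regulated sources of [1], with $\lambda$ taken to be their signaled rates.

## IV. Randomized Tree Growth

### A. Links That Are Added Last

Throughout this section, $\lambda$ is strictly inside $\Lambda_W$. Choose $\sigma>0$ such that $\sigma\le\min_ec_e$ and
$$\sigma|E|\le c(\mathrm{In}(U))-\lambda(S\setminus U)\quad\text{for every cut set }U.$$
A growth *defers* a set $F\subseteq E$ if it adds a link of $F$ only when $\partial R\subseteq F$.

**Lemma 5.** *For every nonempty $F\subseteq E$, there are a nonempty $F'\subseteq F$ and numbers $n_s\in\{0,1\}$ with*
$$\sum_s\lambda_sn_s\le c(F')-\sigma|F'|,$$
*such that every growth for $s$ that defers $F$ uses at most $n_s$ links of $F'$.*

*Proof.* Suppose no cut set has $\mathrm{In}(U)\subseteq F$. By Lemma 1(a), a growth that defers $F$ never adds a link of $F$. Take $F'=F$ and $n_s=0$.

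Otherwise, let $U$ be a minimal cut set with $\mathrm{In}(U)\subseteq F$. A growth that defers $F$ could re-enter $U$ only when $\partial R\subseteq F$, and Lemma 1(b) would then contradict minimality. Take $F'=\mathrm{In}(U)$, with $n_s=1$ exactly when $s\notin U$. ∎

### B. Stability Analysis

**Theorem 6.** *Assume AS 1 and AS 2. Let $\lambda$ be strictly inside $\Lambda_W$, and let $0<\epsilon\le\sigma/2$. Under greedy growth, or random growth with a bias of index $\infty$, all virtual and real queues have exponential tails. In particular, the network is stable.*

*Proof.* See Appendix C. ∎

### C. Fixed Link Weights

When the rates are known, one fixed number per link suffices for all sessions together.

**Corollary 7.** *If $\lambda$ is strictly inside $\Lambda_W$, there are means $\mu_e>0$ such that shortest-path trees for independent exponential link lengths with these means put an expected load below $c_e$ on every link $e$.*

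*Proof.* Let $x(q)$ be the expected load vector of random growth with the exponential bias and queue vector $q$. It is continuous in $q$. By Brouwer's theorem, the map that projects $(q_e+x_e(q)-c_e+\sigma/2)_{e}$ onto $[0,M]^E$ has a fixed point $q$. At this point, $x_e\ge c_e-\sigma/2$ if $q_e>0$, and $x_e\le c_e-\sigma/2$ if $q_e<M$.

Suppose some $q_e$ equals $M$. The sorted values of $\{0\}\cup\{q_e:e\in E\}$ then have a gap of at least $M/|E|$. Let $F$ consist of the links above the gap. Each growth defers $F$ except with probability at most $|V||E|e^{-M/|E|}$. For large $M$, Lemma 5 contradicts $x_e\ge c_e-\sigma/2$ on $F'$. Hence all $q_e<M$, and we may take $\mu_e=\exp(q_e)$. ∎

## V. Instability under a Power-Law Bias

Consider five nodes $s,u_0,u_1,v_0,v_1$. Source $s$ broadcasts exactly one unit per slot. For $i\in\{0,1\}$ and $j=1-i$, the links are as follows, where $0<\kappa\ll g\ll1$.

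| Link | From | To | Capacity |
|---|---|---|---|
| $d_i$ | $s$ | $u_i$ | $(1+\kappa)/2$ |
| $w_i$ | $v_j$ | $u_i$ | $2$ |
| $a_i$ | $u_i$ | $v_i$ | $1/2+g$ |
| $b_i$ | $v_j$ | $v_i$ | $1/2-g-\kappa$ |
| $z_i$ | $u_j$ | $v_i$ | $2\kappa$ |

Choose $j$ uniformly and take $d_j$ and $a_j$. Then attach $u_i$ by either of its incoming links, and attach $v_i$ by any of its three. Mixtures of these trees realize every nonnegative load vector satisfying
$$
x(d_i),\,x(a_i)\ge\tfrac12,\qquad x(d_i)+x(w_i)=x(a_i)+x(b_i)+x(z_i)=1 \tag{3}
$$
for $i=0,1$. Taking $x(d_i)=1/2$, and loads $\kappa/3$ below capacity on $a_i,b_i,z_i$, shows that rate $1$ is strictly inside $\Lambda$.

**Theorem 8.** *For every $\alpha\in(0,\infty)$, there are $g,\kappa>0$ with the following property. Under random growth with any bias of index $\alpha$, any sufficiently small margin $\epsilon\ge0$, and any queueing discipline,*
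$$P\Big\{\liminf_{k\to\infty}\frac1k\sum_eQ_e(k)\ge\frac{\kappa}{48}\Big\}>0.$$

*Proof.* See Appendix D. ∎

The mechanism is as follows. When $z_0$ has a long queue, trees avoid it and $a_0,b_0$ become backlogged. Link $a_0$ has little capacity beyond the half unit entering through $u_0$, so its queue must greatly exceed that of $b_0$ to repel the other trees. This long queue diverts trees entering through $u_0$ onto $z_1$ and overloads it. By the time the backlog into $v_0$ has drained, $z_1$ holds a larger one, and the two sides exchange roles.

Theorems 6 and 8 together give the following characterization.

**Corollary 9.** *Let $f$ have index $\alpha\in(0,\infty]$, and assume AS 1 and AS 2. Random growth stabilizes every network of broadcast sessions, at every rate vector strictly inside $\Lambda$ and for all sufficiently small positive margins, if and only if $\alpha=\infty$.*

This does not conflict with [1], where sampling is always followed by a comparison. It shows that, for random growth, the comparison can be dropped with a steep bias and cannot be dropped with the inverse-proportional one.

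## VI. Related Work

Universal Max-Weight [3] attains the throughput region by finding a min-cost tree for the virtual queues, and it is proved to make the real queues rate stable. With approximate trees, [1] and [4] guarantee the region scaled down by the approximation ratio. Pick-and-compare, due to Tassiulas [2], avoids this loss by remembering a schedule and comparing costs. For wired broadcast, our rules need no cost approximation and no remembered tree, and greedy growth uses only the order of the queues.

Broadcast capacity can also be reached by deciding packet by packet. Random useful forwarding is optimal for one source [8] and for several [9]; it requires nodes to know which packets their neighbors hold. The optimal policy of [10] keeps a counter for each reachable node set, and that of [11] is restricted to acyclic networks. The rules studied here choose their trees from one counter per link.

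Lovász's proof [6] of Edmonds' theorem also grows a tree link by link, choosing each link so as to preserve the residual cut conditions. Greedy growth itself is the known method for finding a directed spanning tree with the smallest bottleneck [12]. We have not found its throughput analyzed before.

Taking the longest queue as a Lyapunov function, and finding a subset of the longest queues with negative total drift, is the local pooling method of Dimakis and Walrand [7]. Lemma 5 establishes such a property for directed tree growth. Corollary 7 is a broadcast counterpart of the unicast result of Xu, Chiang and Rexford [13] that one weight per link suffices for optimal routing.

Instability through alternating stages of increasing size is familiar from multiclass queueing networks [14]. In Theorem 8 it is caused by tree selection alone, whatever the service order. Queue-based random access shows an opposite dependence on steepness: there, overly aggressive activation functions can cause instability [15].

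## VII. Conclusions and Discussions

The approximation ratio of a tree heuristic can be a poor guide to its throughput. For broadcast, greedy growth has a ratio linear in the network size and loses nothing. Among biases of positive index, random growth is always throughput-optimal exactly when the index is infinite.

Several questions remain. With out-of-session nodes, we prove stability only for the regions $\Lambda_W$, which need not exhaust $\Lambda$. The bound in Theorem 2 is exponential in $|W|$, and we do not know whether a polynomial bound holds. The unstable example operates close to capacity, so the fraction of $\Lambda$ guaranteed by a power-law bias is open. We have not treated slowly varying biases, or biases without an index.

## Appendix: Proofs

### A. Proof of Lemma 3

Let $Q_e^h(k)$ be the backlog at $e$ with hop count at most $h$. Put $Z_h=\sum_eQ_e^h$ and $Z_0=0$. Let $k_0\le k$ be the last time with $Q_e^h(k_0)<c_e$. On each slot strictly between $k_0$ and $k$, link $e$ sends $c_e$ units of this class.

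Data joining the class between times $k_0$ and $k$ were either released in that interval or were waiting upstream at time $k_0$ with a smaller hop count. By (1), the first kind amounts to at most $q_e(k)+(c_e-\epsilon)(k-k_0)$. Hence
$$Q_e^h(k)\le2c_e+q_e(k)+\max_{k_0\le k}\big[Z_{h-1}(k_0)-\epsilon(k-k_0)\big].$$
Both claims follow by induction on $h\le|V|-1$. For the second, the maximum exceeds $M$ with probability at most $\sum_{r\ge0}C_1e^{-\theta(M+\epsilon r)}$. ∎

### B. Fluid Limits

Let $x_e(k)$ be the mean of $X_e(k)$ given the past. Fix a horizon $\bar t$. A block of $\lceil n\bar t\rceil$ slots starting at $k_0$ is *$(n,\eta)$-quiet* if, for every link, all partial sums of $X_e-x_e$ from $k_0$ within the block have absolute value at most $\eta n$. By Azuma's inequality, conditionally on the past,
$$
P\{\text{the block is not }(n,\eta)\text{-quiet}\}\le C_1e^{-\theta n}, \tag{4}
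$$
where $C_1,\theta>0$ do not depend on $k_0$ or $n\ge1$.

Take a sequence of quiet blocks with $n\to\infty$, $\eta\to0$, bounded $q(k_0)/n$, and margins converging to $\epsilon$. Along a subsequence, $q(k_0+\lfloor nt\rfloor)/n$ converges uniformly to a Lipschitz path $\bar q(t)$, and $x(k_0+\lfloor nt\rfloor)$ converges weakly in $L^2[0,\bar t]$ to some $\bar x(t)$. We call this pair a *fluid limit*. By (1), for almost every $t$,
$$
\begin{aligned}
&\bar q_e'=\bar x_e-c_e+\epsilon &&\text{if }\bar q_e>0,\\
&\bar q_e'=0\ \text{ and }\ \bar x_e\le c_e-\epsilon &&\text{if }\bar q_e=0.
\end{aligned}\tag{5}
$$
By Fatou's lemma, any fixed linear function of $\bar x(t)$ lies, for almost every $t$, between the lower and upper limits of the same function of $x(k_0+\lfloor nt\rfloor)$. Limiting bounds on selection probabilities therefore carry over to $\bar x$. All statements about rates below hold almost everywhere.

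### C. Proof of Theorem 6

Consider a fluid limit and put $\bar\Phi=\max_e\bar q_e$. Take a time at which $\bar\Phi>0$ and all these functions are differentiable. Let $F$ be the set of links attaining the maximum. Each of them has derivative $\bar\Phi'$.

At the corresponding slots, the queues in $F$ tend to infinity and exceed all others by a fixed factor greater than one. Greedy growth therefore defers $F$. Random growth fails to defer $F$ with probability at most
$$|V||E|\max_{e\in F,\ e'\notin F}\frac{f(q_{e'})}{f(q_e)},$$
which tends to zero because $f$ has index $\infty$. (Every growth defers $F=E$.) Averaging (5) over the set $F'$ of Lemma 5 gives $\bar\Phi'\le-\sigma+\epsilon\le-\sigma/2$.

Let $B$ bound the change of $\Phi$ in one slot. There exist $\eta>0$ and $n_0$ such that every $(n,\eta)$-quiet block of $n\ge n_0$ slots on which $Bn\le\Phi\le4Bn$ lowers $\Phi$ by more than $\sigma n/4$. Otherwise, a sequence of counterexamples would yield a fluid limit contradicting the drift bound.

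Suppose $\Phi(k)>M$, with $M$ large. Let $k_1\le k$ maximize $\Phi(k_1)-\sigma(k-k_1)/4$. Put $H=\Phi(k_1)$ and $n=\lfloor H/(2B)\rfloor$. Then $H>M+\sigma(k-k_1)/4$, and $k_1\ge n$ because $\Phi(0)=0$.

On the $n$ slots before $k_1$ we have $Bn\le\Phi\le4Bn$. The choice of $k_1$ gives $\Phi(k_1-n)-\Phi(k_1)\le\sigma n/4$, so this block is not quiet. Summing (4) over $k_1\le k$ and over integers
$$n\ge\frac{M+\sigma(k-k_1)/4}{2B}-1$$
shows that $\Phi$ has exponential tails. Lemma 3 completes the proof. ∎

### D. Proof of Theorem 8

Each link's name also denotes its virtual queue, and $j=1-i$ throughout. The queues $w_i$ stay empty for $\epsilon\le1$. Set
$$C=4\cdot15^{1/\alpha},\qquad m=\frac1{8C},\qquad \delta=\frac1{16C^2},\qquad K=4+\frac3\delta .$$
Take $\ell\in(0,1/2)$ sufficiently small in terms of $\alpha$, and put
$$L=\frac1{2C\ell},\qquad \nu=\ell^3,\qquad g=\frac{\ell^\alpha}{2(1+\ell^\alpha)}.$$
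Finally, take $\kappa$ sufficiently small. The symbols $O$ and $o$ refer to $\kappa\to0$ with $\alpha$ and $\ell$ fixed. Define
$$\beta=\kappa^{1/\alpha},\qquad p_i=(a_i+b_i)/\beta,\qquad d=d_0+d_1.$$
Let $\Gamma_i$ be the set of queue vectors with $z_i=1$, $w_0=w_1=0$, and
$$
\nu\le z_j\le\delta,\quad p_j\le m,\quad p_i\le1/\nu,\quad \nu\le d\le1/\nu,\quad |d_0-d_1|\le\sqrt\kappa. \tag{6}
$$

**Lemma 10.** *Every fluid limit on $[0,2/\kappa]$ with $\epsilon=0$ that starts in $\Gamma_0$ reaches a state with $z_1=Y>2$ which, divided by $Y$, strictly satisfies the inequalities (6) for $\Gamma_1$. Until then, $\max(z_0,z_1)\ge1/2$.*

*Proof.* We omit the bars. We follow the path while it satisfies
$$
\nu/2<z_0,z_1,d<2/\nu,\qquad p_0,p_1<2/\nu,\qquad|d_0-d_1|<2\sqrt\kappa. \tag{7}
$$
The bounds obtained below keep the path away from these limits, so (7) holds until the required state is reached.

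*Step 1: the main loads.* Since $f$ is monotone with index $\alpha$, the weight $f(q_e)/f(n)$ converges to the $\alpha$-th power of the fluid queue. Call $a_i,b_i,w_i$ *light*. By (7), their weights are $O(\kappa)$, while those of $z_i,d_i$ are bounded below.

The light links strongly connect the four receivers. So at each step after the first, $\partial R$ contains a light link, and a light link is chosen with probability $1-O(\kappa)$. The first link is $d_j$ with probability
$$\pi_j=\frac{d_i^\alpha}{d_0^\alpha+d_1^\alpha}=\frac12+O(\sqrt\kappa).$$
Thus $(d_0-d_1)'=\pi_0-\pi_1+O(\kappa)$. When $|d_0-d_1|\ge\sqrt\kappa/2$, the first term has order $\sqrt\kappa$ and points toward zero. Hence $|d_0-d_1|\le\sqrt\kappa$ persists.

After $d_j$, with probability $1-O(\kappa)$, the growth takes $a_j$ and attaches $v_i$ by $a_i$ or $b_i$. Suppose $p_i>0$, and put $\psi_i=b_i^\alpha/(a_i^\alpha+b_i^\alpha)$. If $b_i>0$, the weightless link $w_i$ is added first, and then $a_i$ beats $b_i$ with probability $\psi_i$. If $b_i=0<a_i$, link $b_i$ wins, in agreement with $\psi_i=0$. Therefore
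$$
x(a_i)-c(a_i)=\frac{\psi_i}2-g+o(1),\qquad x(b_i)-c(b_i)=g-\frac{\psi_i}2+o(1). \tag{8}
$$
If exactly one of these queues were empty, its link would be overloaded, contrary to (5). So both are positive at almost every time with $p_i>0$, and (8) gives their derivatives.

Now $\psi_i=2g$ exactly when $b_i=\ell a_i$. Each of $b_i-2\ell a_i$ and $\ell a_i/2-b_i$ starts at $O(\beta)$ and, while positive, decreases at a speed bounded away from zero. Consequently, from time $O(\beta)$ on,
$$
\ell a_i/2\le b_i\le2\ell a_i. \tag{9}
$$
In particular, $b_i\le a_i$, $\ \beta p_i/2\le a_i\le\beta p_i$, and $\ell\beta p_i/4\le b_i\le2\ell\beta p_i$.

*Step 2: the rare choices.* Put $y_i=x(z_i)/\kappa$ and $y=(x(d_0)+x(d_1)-1)/\kappa$. They are nonnegative and $O(1)$. From now on we use the time $\tau=\kappa t$, with dots for derivatives. Each tree enters $v_i$ once, so (5) gives
$$
\dot z_i=y_i-2,\qquad \dot d=y-1,\qquad \beta\dot p_i=1-y_i\ \text{ if }p_i>0. \tag{10}
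$$
If $p_i=0$, then $\dot p_i=0$ and $y_i\ge1$.

The period before (9) holds now has length $O(\kappa\beta)$, so $p_i,z_i,d$ change by $o(1)$ during it. After it, with $r_i=\max(p_j,\ell p_i)/z_i$, we claim that
$$
\frac15\Big(\frac{r_i}4\Big)^\alpha\le y_i\le3(2r_i)^\alpha,\qquad
\frac15\Big(\frac{p_0}{4d}\Big)^\alpha\le y\le3\Big(\frac{3\max(p_0,p_1)}d\Big)^\alpha. \tag{11}
$$

Whenever $z_i\in\partial R$, either $a_j$ or $b_i$ is also in $\partial R$. At each of the last three steps, $z_i$ is thus chosen with probability at most $(\max(a_j,b_i)/z_i)^\alpha$. Conversely, suppose the first link is $d_j$. The second is $z_i$ with probability $(1-o(1))(a_j/z_i)^\alpha$. If the second is $a_j$, then $z_i$ competes for $v_i$ with at most $a_i$ and $b_i$, and it wins with probability at least $(\frac12-o(1))(b_i/z_i)^\alpha$. With (9), these estimates give the bounds on $y_i$.

Next, $\kappa y$ is the probability of using both $d_0$ and $d_1$. They are the first two links, in that order, with probability $(\frac12+o(1))(a_0/d_1)^\alpha$. At each of the last three steps, the unused one has weight at least $(d/3)^\alpha$ and competes with a light link of weight at most $\kappa\max(p_0,p_1)^\alpha$. This proves (11).

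By the choice of $C$,
$$
r_i\le\tfrac1C\Rightarrow y_i\le\tfrac12,\qquad r_i\ge C\Rightarrow y_i\ge3,\qquad d\ge C\max(p_0,p_1)\Rightarrow y\le1. \tag{12}
$$

*Step 3: the start and end of the stage.* By (10), $z_0\ge1/2$ for $\tau\le1/4$. So, once (9) holds, (12) gives
$$
\tau\le\tfrac14,\quad p_1\le\tfrac1{2C},\quad p_0\le L\quad\Longrightarrow\quad\beta\dot p_0\ge\tfrac12. \tag{13}
$$
Let $\tau_0=\beta/(4C)$. Since $\beta\dot p_1\le1$, we have $p_1\le3/(8C)$ up to $\tau_0$. Then (13) gives $p_0(\tau_0)\ge m-o(1)$.

Let $\tau_1$ be the first time after $\tau_0$ at which $p_0=m/2$. On $[\tau_0,\tau_1]$, the sum $z_0+\beta p_0$ starts at $1+o(1)$ and has derivative $-1$. Hence $\tau_1<2$, and $z_0\le2$ up to $\tau_1$.

*Step 4: bounds up to $\tau_1$.* While $\ell p_i>Cz_i$, (12) gives $\beta\dot p_i\le-2$ and $\dot z_i\ge1$. So, from time $O(\beta)$ on,
$$
\ell p_i\le Cz_i\qquad(i=0,1). \tag{14}
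$$
Before that time, $z_i$ and $d$ change by $o(1)$, and $p_i\le1/\nu+o(1)$.

From (14), $p_0\le2C/\ell=4C^2L$. Whenever $z_1\ge L/(2C)$, it follows that $r_1\le8C^3$, and so $\dot z_1\le3(16C^3)^\alpha$. Thus $z_1\le L/(2C)+6(16C^3)^\alpha$, which is at most $L/C$ for small $\ell$.

Applying (14) again gives $\max(p_0,p_1)\le L/\ell$. Since $CL/\ell<1/\nu$, (12) prevents $d$ from increasing when it exceeds $1/\nu$. Finally, (14) and $p_0\ge m/2$ bound $z_0$ below. In summary, up to $\tau_1$,
$$
\frac{\ell m}{2C}\le z_0\le2,\qquad z_1\le \frac LC,\qquad d\le\frac1\nu+o(1). \tag{15}
$$

*Step 5: growth of $z_1$ and $d$.* Consider the longest interval starting at $\tau_0$, and ending by $\min(\tau_1,1/4)$, on which $p_1\le1/(2C)$. By (13), on this interval $p_0\ge m-o(1)$, and $p_0\ge L$ from time $\tau_0+2\beta L$ on.

Before time $\tau_0+2\beta L$ we have $Cz_1\le C\delta+o(1)=m/2+o(1)$. After it, $Cz_1\le L$ by (15). So $r_1\ge C$ throughout the interval. Hence $z_1$ increases there, and $p_1$ stays at most $3/(8C)$. The interval therefore extends to $1/4$, and $\tau_1>1/4$.

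Choose $\ell$ so small that $\frac15(L/(4K))^\alpha\ge5K+2$. On $[\tau_0+2\beta L,1/4]$, (11) shows that each of $z_1$ and $d$ increases at speed at least $5K$ while it is at most $K$. This interval is longer than $1/5$. So both are at least $K$ at time $1/4$, and neither has fallen below $\nu-o(1)$. By (10), both remain at least $K-4=3/\delta$ until $\tau_1$.

*Step 6: the final state.* The bounds above maintain (7) and give $\max(z_0,z_1)\ge1/2$ up to $\tau_1$. Put $Y=z_1(\tau_1)\in[3/\delta,L/C]$. At time $\tau_1$,
$$\frac{\ell^2}8\le\frac{z_0}Y\le\frac{2\delta}3,\qquad \frac{p_0}Y<m,\qquad\frac{p_1}Y\le\frac C\ell,\qquad \ell\le\frac dY<\frac1\nu,\qquad\frac{|d_0-d_1|}Y<\sqrt\kappa.$$
Since $\nu=\ell^3$, these imply the strict form of (6) for $\Gamma_1$ when $\ell$ is small. ∎

We now fix $\ell$ and $\kappa$ and return to the stochastic network.

*Repeating the stage.* There are $\eta>0$ and $n_0$ with the following property. Suppose $n\ge n_0$, $\epsilon\le\eta$, $q(k_0)\in n\Gamma_i$, and the next $\lceil2n/\kappa\rceil$ slots are $(n,\eta)$-quiet. Then within these slots $q$ enters $n'\Gamma_j$ for some $n'\ge2n$, and $\Phi\ge n/4$ until it does. Otherwise, a sequence of counterexamples would yield a fluid limit contradicting Lemma 10 or its mirror image.

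Start in $n\Gamma_0$ with $n$ large. By (4), the probability that some stage fails is at most $\sum_{r\ge0}C_1e^{-\theta2^rn}<1$. If none fails, a stage of scale $n'$ ends within $6n'/\kappa$ slots of the start of the first stage, and $\Phi\ge n'/4$ during it. Hence $\liminf_k\Phi(k)/k\ge\kappa/24$.

*Reaching the first stage.* Let $\epsilon\le\min(\eta,\kappa/48)$. Let $q^*$ have $z_0=1$, $z_1=\delta/2$, $d_0=d_1=1/2$, and all other coordinates zero. By (3), some mixture of trees has loads $c_e-\epsilon+\kappa q^*_e$ on the links $a_i,z_i,d_i$. Its loads on $b_i,w_i$ are at most $c_e-\epsilon$.

Take a sequence of trees whose counts follow this mixture with bounded error. Along it, $q(k)$ stays within a bounded distance of $\kappa kq^*$. So $q(k)\in n\Gamma_0$, with $n=z_0(k)$, for all large $k$. Random growth produces any finite sequence of spanning trees with positive probability, so the first stage is reached with positive probability.

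*The real backlog.* Unrolling (1) gives
$$q_e(k)=\max_{k_0\le k}\sum_{k'=k_0}^{k-1}\big(X_e(k')-c_e+\epsilon\big).$$
Link $e$ sends at most $c_e$ per slot. So at least $q_e(k)-\epsilon k$ units of released data have yet to cross $e$, and each has a copy waiting at $e$ or upstream. Under any discipline, therefore, $\sum_eQ_e(k)\ge\Phi(k)-\epsilon k$. Since $\epsilon\le\kappa/48$, the theorem follows. ∎
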